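# A Sharp Threshold at 9/5 for Global Zeroth-Order Pricing with Decision-Dependent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order methods for nonconvex problems with decision-dependent distributions reach stationary points, but a seller who uses them to set prices wants a global optimum. We determine when that goal is affordable. The seller prices $d$ products and observes only purchases. Demand is an arbitrary unknown mixture of logit buyers, whose price sensitivities may vary across buyers and products. Let $\Gamma$ be the price cap times the largest sensitivity. We prove that the problem has a sharp threshold at $\Gamma=9/5$.

For $1<\Gamma\le9/5$, one explicit change of variables makes the revenue of every population concave. All stationary points are then globally optimal, and a one-point method reaches accuracy $\varepsilon$ with $\tilde O(d^2\varepsilon^{-2})$ samples, which is optimal up to logarithms. For every $\Gamma>9/5$, non-global local optima occur, approximation is NP-hard even for known demand, and the minimax sample complexity is $(d/\log(1/\varepsilon))^{\Theta(\log(1/\varepsilon))}$. If each buyer has the same sensitivity for all products, the threshold is exactly $2$.

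## 1 Introduction

This paper studies global solutions of

$$
\text{(P)}\qquad \min_{x\in[0,\Gamma]^d}\ F(x):=\mathbb E_{\xi\sim D(x)}[f(x,\xi)],\qquad f(x,\xi):=-\sum_{i=1}^d x_i\xi_i .
$$

Here $x$ is a price vector and $\xi$ records a purchase. The distribution $D(x)$ is unknown, and each sample requires offering prices to a buyer.

Hikima and Takeda (2024) analyzed one-point and two-point methods for general nonconvex decision-dependent problems. Their methods find an $\varepsilon$-stationary point with $O(d^{9/2}\varepsilon^{-6})$ samples. They added a Gaussian homotopy in the hope of reaching better stationary points, and they tested the methods on logit pricing with product-dependent price sensitivities. Later work lowered the cost of stationarity (Hikima and Takeda, 2025; Liu et al., 2026).

These guarantees leave two questions open. First, they do not say how much revenue is lost at a stationary point. Second, they do not say whether another method could avoid that loss at a reasonable cost. Global search is exponential in $d$ in general, and the usual convex reformulation of logit pricing fails once buyers are heterogeneous (Li et al., 2019).

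We answer both questions for arbitrary mixtures of logit buyers with product-dependent sensitivities. Money is measured in units in which all sensitivities are at most $1$. With $\Lambda:=\log(1/\varepsilon)$, the results are as follows.

| | $\Gamma\le1$ | $1<\Gamma\le9/5$ | $\Gamma>9/5$ |
|---|---|---|---|
| Samples for global accuracy $\varepsilon$ | $0$ | $\tilde\Theta(d^2\varepsilon^{-2})$ | $(d/\Lambda)^{\Theta(\Lambda)}$ |
| Non-global local optima | none | none | occur |
| Approximation with known demand | trivial | polynomial time | NP-hard |

Thus, whenever any method has polynomial sample complexity, a local zeroth-order method is already nearly optimal. Our contributions are the following.

- **Hidden concavity.** For $\Gamma\le9/5$, a coordinatewise change of variables that does not depend on the population makes the revenue concave (Theorem 1).
- **A nearly optimal one-point method.** In this range we give a method with a global guarantee, and a lower bound that matches it up to logarithms (Theorems 2 and 3).
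- **Sharpness.** For every $\Gamma>9/5$, we construct non-global local optima, prove hardness of approximation, and determine the sample complexity up to a constant in the exponent (Theorems 4 and 5).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $T_k$ for the Chebyshev polynomial of degree $k$. Scalar functions and division act on vectors coordinatewise. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\Gamma$. A tilde hides powers of $\log(d/\varepsilon)$.

## 2 Related Work

### 2.1 Zeroth-order Methods

For decision-dependent problems, Hikima and Takeda (2025) obtain $\varepsilon$-stationarity with $O(d^2\varepsilon^{-6})$ samples, or $O(d^2\varepsilon^{-5})$ under a Lipschitz Hessian. Liu et al. (2026) improve the latter to $O(d^2\varepsilon^{-9/2})$. These results cover more general problems than ours, but they bound the gradient and not the optimality gap.

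Ray et al. (2022) and Chen et al. (2024) obtain global guarantees under conditions that give convexity, directly or after reparameterization. Fatkhullin et al. (2023) study stochastic methods under such hidden convexity. Our question is when mixed logit demand has this property, and what happens when it does not.

Our estimator cancels bias in the manner of the higher-order kernels of Polyak and Tsybakov (1990) and Bach and Perchet (2016). Shamir (2013) proved $d^2$-type lower bounds for generic derivative-free convex optimization. Theorem 3 realizes such a bound with logit buyers and fully observed purchases.

### 2.2 Other Methods for Pricing with Decision-dependent Demand

**Optimization with known demand.** Revenue under a single logit model is concave in market shares (Li and Huh, 2011); see also Gallego and Wang (2014) for product-dependent sensitivities. Li et al. (2019) show that this concavity fails for mixtures. Aksoy-Pierson et al. (2013) give sufficient conditions for equilibrium in mixed logit price competition. The global method of van de Geer and den Boer (2022) takes time exponential in the number of segments. Zhu et al. (2026) prove that finite-mixture logit pricing is NP-hard. We are not aware of an earlier exact boundary between the easy and hard cases.

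**Two-stage approaches.** These first estimate demand and then optimize (Miller et al., 2021). Hu et al. (2025) learn logit mixtures from historical choice data, with polynomial sample bounds under their assumptions. Our bounds are worst-case over all mixtures, and each buyer is seen once. Our Algorithm 2 uses polynomial extrapolation, as do Demanet and Townsend (2019) for analytic functions and Chierichetti et al. (2024) for random utility models.

**Global search.** The method of Jagadeesan et al. (2022) needs no convexity, but its worst-case cost is exponential in the dimension.

**Hardness techniques.** We reduce from MAX-CUT through two-state gadgets, following the pattern of Sly (2010). We hide an optimum by planted parity constraints, as studied by Feldman et al. (2015). The new step is to build such a gadget from logit buyers at every $\Gamma>9/5$.

## 3 Preliminaries

### 3.1 Problem Definition

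A *buyer type* consists of weights $w_0>0$ and $w_1,\dots,w_d\ge0$, and sensitivities $\gamma_1,\dots,\gamma_d$. At prices $x$, it buys product $i$ with probability

$$
p_i(x)=\frac{w_ie^{-\gamma_ix_i}}{w_0+\sum_{j=1}^dw_je^{-\gamma_jx_j}},
$$

and buys nothing with the remaining probability $p_0(x)$. Its revenue is $\rho(x)=\sum_ix_ip_i(x)$. The type *considers* product $i$ if $w_i>0$. Weights that we do not specify are zero.

A *population* is any probability distribution over types. Let $P(x)=\mathbb E[p(x)]$ be its choice probabilities. Under $D(x)$, the vector $\xi\in\{0,1\}^{d+1}$ indicates one draw from $P(x)$. We work with the revenue $R(x):=-F(x)=\mathbb E[\rho(x)]$, and write $R^*$ for its maximum on $\mathcal X:=[0,\Gamma]^d$. Linear production costs are covered by reading $x_i$ as a markup.

A method chooses prices adaptively, possibly at random, observes one independent sample at each, and outputs $\hat x\in\mathcal X$. Let $N^*(d,\varepsilon,\Gamma)$ be the smallest number of samples with which some method guarantees $\mathbb E[R^*-R(\hat x)]\le\varepsilon$ for every population.

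### 3.2 Assumptions

We use one assumption throughout.

**Assumption 1.** Every type satisfies $0\le\gamma_i\le1$ for all $i$.

This fixes the unit of money. There is no restriction on the weights, the number of types, or their correlations.

### 3.3 Derivatives of the Revenue

**Lemma 1.** Fix a type and let $c_i:=1-\gamma_i(x_i-\rho)$. Then

$$
\partial_i\rho=p_ic_i,\qquad 
\partial_i\partial_j\rho=p_ip_j(\gamma_ic_j+\gamma_jc_i)-\mathbb 1_{\{i=j\}}\,p_i\gamma_i(1+c_i).\tag{1}
$$

If all its sensitivities equal $\gamma>0$, then, with $x_0=v_0=0$ and $\bar v=\sum_ip_iv_i$,

$$
v^\top\nabla^2\rho\,v=-\gamma\sum_{i=0}^dp_i\big(2-\gamma(x_i-\rho)\big)(v_i-\bar v)^2,\tag{2}
$$

$$
\partial_1\cdots\partial_k\rho=\gamma^kk!\,p_1\cdots p_k\Big(\rho+\frac1\gamma-\frac{x_1+\dots+x_k}{k}\Big).\tag{3}
$$

If $\Gamma\le1$, then every $c_i$ is nonnegative. Hence $\Gamma\mathbf 1$ is optimal and $N^*=0$.

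## 4 Proposed Method below the Threshold

### 4.1 Change of Variables

The revenue need not be concave in prices for any $\Gamma>0$. For example, a type with $\gamma_1=1$ and $\gamma_2=0$ that considers both products has $\partial_2^2\rho=0$ and $\partial_1\partial_2\rho>0$. To remove this nonconcavity, define

$$
\Phi(x):=\int_0^x\exp\Big(\frac{41}{20}s-\frac{s^2}{2}\Big)\,ds,\qquad \mathcal Z:=[0,\Phi(\Gamma)]^d .
$$

On $[0,9/5]$ we have $1\le\Phi'\le e^{2.07}<8$.

**Theorem 1.** Let $\Gamma\le9/5$. For every population, $z\mapsto R(\Phi^{-1}(z))$ is concave on $\mathcal Z$. Moreover, every $x\in\mathcal X$ satisfies

$$
R^*-R(x)\le8\max_{y\in\mathcal X}\nabla R(x)^\top(y-x).\tag{4}
$$

The maximum in (4) is the standard stationarity gap on a box. So any method that finds approximately stationary prices finds approximately optimal ones, with no loss in $d$.

**Discussion.** The constant $9/5$ comes from two opposing requirements on $K=\Phi''/\Phi'$ at a price $x>1$.

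- A buyer of sensitivity $1$ who rarely purchases has revenue nearly proportional to $xe^{-x}$. Concavity in $z$ then requires $K\le(2-x)/(x-1)$.
- A buyer who splits $3:1$ between two equally priced products, with sensitivities $1$ and $0$, requires $K\ge1/4$.

The requirements are compatible exactly when $x\le9/5$. Theorem 1 shows that no other buyer, with any number of products, lowers this limit.

### 4.2 One-point Gradient Estimator

For $k\ge1$ and $j=0,\dots,k$, let $t_j=(1-\cos(j\pi/k))/2$. Let $\ell_j$ be the derivative at $0$ of the Lagrange basis polynomial for node $t_j$.

Draw $u$ uniformly from $\{0,1\}^d$, and independently draw $j$ with probability proportional to $|\ell_j|$. Offer the prices $y=x+t_j(\Gamma u-x)\in\mathcal X$, observe $\xi\sim D(y)$, and set

$$
g(x):=-\frac{4k^2}{\Gamma}\,\operatorname{sign}(\ell_j)\,f(y,\xi)\,(2u-\mathbf 1).\tag{5}
$$

**Lemma 2.** If $\Gamma\le2$, then $\|g(x)\|_\infty\le4k^2$ and $\|\mathbb E[g(x)]-\nabla R(x)\|_\infty\le704\,k^22^{-k}$.

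### 4.3 Proposed Method and Theoretical Results

> **Algorithm 1: One-point method in transformed prices**
>
> Input: $k$ and $T$. Set $z_1=0$ and $\beta=15/(4k^2\sqrt T)$.
>
> 1. For $l=1,\dots,T$, set $x_l=\Phi^{-1}(z_l)$, draw $g(x_l)$ by (5), and set
> $z_{l+1}=\operatorname{proj}_{\mathcal Z}\big(z_l+\beta\,g(x_l)/\Phi'(x_l)\big)$.
> 2. Output $\hat x=\Phi^{-1}\big(T^{-1}\sum_{l=1}^Tz_l\big)$.

**Theorem 2.** Let $\Gamma\le9/5$ and $\varepsilon\le1/2$. With $k=O(\log(d/\varepsilon))$ and $T=O(d^2\varepsilon^{-2}\log^4(d/\varepsilon))$ samples, Algorithm 1 achieves $\mathbb E[R^*-R(\hat x)]\le\varepsilon$.

**Theorem 3.** For every $\Gamma>1$, there is $\varepsilon_0>0$ such that $N^*(d,\varepsilon,\Gamma)=\Omega(d^2\varepsilon^{-2})$ for all $d\ge2$ and $\varepsilon\le\varepsilon_0$.

**Remark 1.** Algorithm 1 uses only the realized revenue. By Theorem 3, also observing which product was sold saves at most logarithmic factors. For an explicitly given finite population, simulating Algorithm 1 takes time polynomial in the input size and $1/\varepsilon$.

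**Remark 2.** The cap need not be imposed from outside. Suppose that all sensitivities are at least $\underline\gamma>0$ and that no type ever yields revenue above $\bar\rho$. By (1), lowering a price to $1/\underline\gamma+\bar\rho$ never hurts, so this number can serve as $\Gamma$.

## 5 Hardness and Proposed Method above the Threshold

### 5.1 A Population with Two Optimal States

**Lemma 3.** Let $\Gamma>9/5$. There are numbers $1<\underline a<\bar a\le\Gamma$ and a finite population on four products, with revenue $r(a,b,a',b')$, such that:

- (a) $r(a,b,a',b')=r(a',b',a,b)$;
- (b) every maximizer of $r$ on $[0,\Gamma]^4$ satisfies $\{a,a'\}=\{\underline a,\bar a\}$;
- (c) every type considers at most two products, and has a single sensitivity if $\Gamma>2$.

We call this population a *switch*, and the products priced $a$ and $a'$ its *ports*. An optimal seller must choose which port is the expensive one. Coupling many switches weakly gives the following theorem.

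**Theorem 4.** For every $\Gamma>9/5$, there is $\varepsilon_0>0$ with the following properties.

- (a) For $d\ge4$, some population has a local maximizer $x$ with $R(x)\le R^*-\varepsilon_0$.
- (b) Given a finite population, it is NP-hard to approximate $R^*$ within $\varepsilon_0$. This holds even if each type considers at most two products.
- (c) If $\varepsilon\le\varepsilon_0$ and $\Lambda=\log(1/\varepsilon)\le\varepsilon_0d$, then $N^*(d,\varepsilon,\Gamma)\ge(d/\Lambda)^{\Omega(\Lambda)}$.

**Remark 3.** The proofs of Theorems 3 and 4(c) allow experiments anywhere in $\mathbb R^d$, provided that the output lies in $\mathcal X$. They therefore cover Gaussian homotopy with any schedule, and any reuse of past samples.

### 5.2 Proposed Method and Theoretical Results

The lower bound is matched by extrapolating from small price experiments. We use the variables $y_i=1-e^{-x_i}$.

> **Algorithm 2: Extrapolation method**
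>
> Input: $k$. Set $n=\binom{d+2k}{2k}$ and $\delta=\min\{1-e^{-\Gamma},\ (24e(1+d/(2k)))^{-2}\}$.
>
> 1. Choose $n$ nodes in $[0,\delta]^d$ that maximize the absolute Vandermonde determinant for polynomials in $y$ of degree at most $2k$.
> 2. At each node, estimate $P$ by the empirical frequencies of $\lceil(d+1)\delta^{-4k}\rceil$ samples.
> 3. Interpolate these estimates. Delete all monomials of degree above $k$, and call the result $\hat P$.
> 4. Output a maximizer of $\sum_ix_i\hat P_i(\mathbf 1-e^{-x})$ on $\mathcal X$.

**Theorem 5.** Let $\Gamma>0$ and $\varepsilon\le1/2$. With $k=O(\Lambda)$, Algorithm 2 achieves $\mathbb E[R^*-R(\hat x)]\le\varepsilon$ using $(2+d/\Lambda)^{O(\Lambda)}$ samples. Hence, in the range of Theorem 4(c),

$$
\log N^*(d,\varepsilon,\Gamma)=\Theta\big(\Lambda\log(d/\Lambda)\big).
$$

Theorem 5 bounds the number of samples, not the running time. The same arguments also settle the random-coefficient model with one price coefficient per buyer.

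**Corollary 1.** Suppose that each type has a single sensitivity, which may differ between types. If $\Gamma\le2$, then $R$ is concave and the bound of Theorem 2 holds with $\Phi(x)=x$. If $\Gamma>2$, then all conclusions of Theorems 4 and 5 hold for this class.

## 6 Conclusion

For mixed logit pricing, stationary points are globally optimal for every population exactly when $\Gamma\le9/5$. The same constant separates polynomial from superpolynomial sample complexity, and efficient approximation from NP-hardness.

Three questions remain. The bounds below the threshold differ by logarithmic factors. Above it, we have not determined how the constant in the exponent depends on $\Gamma$. Finally, the value $9/5$ concerns linear costs and a cap and sensitivity bound common to all products. The boundary for the piecewise linear costs used by Hikima and Takeda (2024) is open.

## A Proofs

A finite positive combination of type revenues is a population revenue after division by its total weight. We use this without further comment.

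### A.1 Technical Lemmas

**Lemma A.1** (Bernstein; see Trefethen, 2013). For $\varrho>1$, let $E_\varrho=\{t\in\mathbb C:|t|+|t-1|\le(\varrho+\varrho^{-1})/2\}$.

- (a) If $\varphi$ is analytic on $E_\varrho$ and bounded there by $M$, then $\varphi(t)=\sum_{m\ge0}\alpha_mT_m(1-2t)$ on $[0,1]$, with $|\alpha_m|\le2M\varrho^{-m}$.
- (b) A polynomial of degree at most $m$ that is bounded by $M$ on $[0,1]$ is bounded by $M\varrho^m$ on $E_\varrho$.

**Lemma A.2.** Let $G$ be continuous on a compact box and strictly increasing in each coordinate. Suppose that it has a positive second directional derivative at an interior point $z^\circ$. Then $G(z)-\lambda^\top z$ has at least two maximizers for some $\lambda$ with positive entries.

*Proof.* Let $\hat G$ be the concave envelope of $G$. The hypothesis gives $\hat G(z^\circ)>G(z^\circ)$. By compactness and Carathéodory's theorem, $(z^\circ,\hat G(z^\circ))$ is a convex combination, with positive weights, of finitely many points $(z^l,G(z^l))$. The $z^l$ are not all equal.

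Let $\lambda$ be a supergradient of $\hat G$ at $z^\circ$. Then $G(z)-\lambda^\top z\le\hat G(z^\circ)-\lambda^\top z^\circ$ everywhere, with equality on average over the $z^l$. So every $z^l$ is a maximizer.

For each $i$, some $z^l$ has $z_i^l\le z_i^\circ$, and that coordinate can be increased within the box. Maximality and strict monotonicity force $\lambda_i>0$. ∎

**Lemma A.3.** For $\eta>0$, let

$$
\psi(a,a')=\frac{\eta ae^{-a}+\eta a'e^{-a'}}{1+\eta e^{-a}+\eta e^{-a'}},\qquad h(a)=\psi(a,a)=\frac{2\eta a}{e^a+2\eta}.
$$

There is $a_0\in(1,1+2\eta)$ such that $h$ strictly increases up to $a_0$ and strictly decreases afterwards. For distinct $a,a'\ge a_0$,

$$
2\psi(a,a')>h(a)+h(a').\tag{6}
$$

As $\eta\to0$, $h/(2\eta)$ converges to $ae^{-a}$ in $C^2[0,\Gamma]$.

*Proof.* The derivative $h'$ has the sign of the decreasing function $1-a+2\eta e^{-a}$. Its zero $a_0$ lies in $(1,1+2\eta)$, and substitution gives $h(a_0)=a_0-1$.

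Write $h(a)=\eta ae^{-a}/(1/2+\eta e^{-a})$. Then $\psi(a,a')$ is obtained by adding the numerators and the denominators of $h(a)$ and $h(a')$. Hence $\psi\le a_0-1$.

Since $\psi$ is the revenue of a type with both sensitivities equal to $1$, (1) gives

$$
\partial_1\partial_2\psi=p_1p_2(2-a-a'+2\psi)\le p_1p_2(2a_0-a-a').
$$

Integrating over the square with corners $(a,a)$ and $(a',a')$ proves (6). The last claim follows from the formula for $h$. ∎

### A.2 Proof of Lemma 1

Direct differentiation gives $\partial_jp_i=p_i(\gamma_jp_j-\gamma_i\mathbb 1_{\{i=j\}})$. Hence $\partial_i\rho=p_ic_i$ and $\partial_jc_i=\gamma_i(p_jc_j-\mathbb 1_{\{i=j\}})$, which proves (1).

For (2), put $c_0=1+\gamma\rho$, so that $\sum_{i=0}^dp_i(1+c_i)=2$. Expanding the square on the right of (2) gives $2\gamma\bar v\sum_ip_ic_iv_i-\gamma\sum_ip_i(1+c_i)v_i^2$. This agrees with (1).

For (3), the case $k=1$ is (1). The induction step is the product rule, with $\partial_{k+1}(p_1\cdots p_k)=k\gamma\,p_1\cdots p_{k+1}$ and $\partial_{k+1}\rho=\gamma p_{k+1}(\rho+1/\gamma-x_{k+1})$. ∎

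### A.3 Proof of Theorem 1

It suffices to prove concavity for one type. Sums below run over the products that it considers. Let

$$
y_i=\tfrac95-x_i\ge0,\qquad K_i=\Phi''(x_i)/\Phi'(x_i)=\tfrac14+y_i .
$$

Along a line in $z$, let $v=\dot x$. Then $\ddot x_i=-K_iv_i^2$. By (1), the second derivative of $\rho$ along the line is

$$
Q=2\Big(\sum_ip_i\gamma_iv_i\Big)\Big(\sum_ip_ic_iv_i\Big)-\sum_ip_iH_iv_i^2,\qquad H_i:=\gamma_i(1+c_i)+K_ic_i .\tag{7}
$$

Put $W_i=\gamma_i+c_i/2$. We will find $\theta_i>0$ such that

$$
\sum_ip_i\theta_i\le1\qquad\text{and}\qquad W_i^2\le\theta_iH_i\ \text{ for all }i.\tag{8}
$$

Given these, the inequality $2AB\le(A+B/2)^2$ and Cauchy–Schwarz bound the first term of $Q$ by

$$
\Big(\sum_ip_iW_iv_i\Big)^2\le\Big(\sum_ip_i\theta_i\Big)\sum_ip_i\frac{W_i^2}{\theta_i}v_i^2\le\sum_ip_iH_iv_i^2 .
$$

So (8) implies $Q\le0$.

The starting point for (8) is the identity

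$$
H_i-W_i^2=\gamma_i(1-\gamma_i)+c_i\Big(K_i-\frac{c_i}4\Big).\tag{9}
$$

Since $\rho\le9/5$, we have $c_i\le1+y_i\le4K_i$. Therefore $H_i\ge W_i^2$ whenever $c_i\ge0$. If every $c_i$ is nonnegative, take $\theta_i=1$.

Otherwise some considered product has $x_i>1+\rho$, and so $0<\rho<4/5$. Take

$$
\theta_i=\frac45+\frac{x_i}{5\rho}.
$$

The first condition in (8) holds because $\sum_ip_ix_i=\rho$. We check the second in three cases, dropping the index $i$.

*Case 1: $x<\rho$.* Here $1\le c\le9/5$ and $K\ge5/4$, so (9) gives $H-W^2\ge4c/5$. Also $W^2\le(1+c/2)^2\le16c/5$; by convexity, the last inequality needs checking only at $c=1$ and $c=9/5$. Thus $H\ge\frac54W^2$, and $\theta\ge\frac45$ suffices.

*Case 2: $x\ge\rho$ and $c\ge0$.* Here $\theta\ge1$ and $H\ge W^2$.

*Case 3: $c<0$.* Write $x-\rho=1+q$. Then $q>0$, $q+y+\rho=4/5$, and $\gamma\in(1/(1+q),1]$.

For fixed numbers $x$ and $\rho$, the expression $H$ is concave in $\gamma$ and $W$ is affine in $\gamma$. Hence $\theta H-W^2$ is concave in $\gamma$. It is nonnegative at $\gamma=1/(1+q)$ by Case 2, so it remains to check $\gamma=1$. There $c=-q$ and

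$$
H=1-\big(\tfrac54+y\big)q=\tfrac9{20}y+y^2+\big(\tfrac54+y\big)\rho\ \ge\ \big(\tfrac54+y\big)\rho .
$$

Using $\theta=1+(1+q)/(5\rho)$ and (9), we get

$$
\theta H-W^2\ge(1+q)\Big(\frac14+\frac y5\Big)-q\Big(\frac14+y+\frac q4\Big)=\frac14+\frac y5-\frac{q^2}4-\frac{4qy}5 .
$$

This is positive, because $q+y\le4/5$ implies

$$
\frac{q^2}4+\frac{4qy}5\le\frac{(q+y)^2}4+\frac{3qy}{10}\le0.16+0.048<\frac14 .
$$

This proves (8), and hence concavity.

Finally, let $x^*$ be a maximizer. Concavity and $1\le\Phi'\le8$ give

$$
R^*-R(x)\le\sum_i\partial_iR(x)\,\frac{\Phi(x_i^*)-\Phi(x_i)}{\Phi'(x_i)}\le8\sum_i\max\{0,\ \partial_iR(x)(x_i^*-x_i)\}.
$$

Choosing each coordinate of the comparison point to be $x_i$ or $x_i^*$ proves (4). ∎

### A.4 Proof of Lemma 2

We have $\ell_0=-\sum_{i\ge1}1/t_i$ and, for $j\ge1$, $\ell_j=t_j^{-1}\prod_{i\ne0,j}t_i/(t_i-t_j)$. Thus $\ell_j$ has sign $(-1)^{j+1}$.

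The rule $\varphi'(0)=\sum_j\ell_j\varphi(t_j)$ is exact for polynomials of degree at most $k$. Applying it to $T_k(1-2t)$, which equals $(-1)^j$ at $t_j$, gives $\sum_j|\ell_j|=2k^2$.

The bound on $\|g\|_\infty$ follows from $|f|\le\Gamma$. For the bias, fix $u$, and put $v=\Gamma u-x$ and $\varphi(t)=R(x+tv)$. Then

$$
\mathbb E[g\mid u]=\frac2\Gamma\Big(\sum_j\ell_j\varphi(t_j)\Big)(2u-\mathbf 1),\qquad \mathbb E_u\Big[\frac2\Gamma\varphi'(0)(2u-\mathbf 1)\Big]=\nabla R(x).
$$

On the ellipse $E_2$ we have $|\operatorname{Im}t|\le3/8$ and $|t-1/2|\le5/8$. Each term in a logit denominator therefore has argument in $[-3/4,3/4]$. The modulus of the denominator is thus at least half the sum of the moduli of its terms. Also $|x_i+tv_i|\le13\Gamma/8$. Hence $\varphi$ is analytic on $E_2$ and bounded there by $4\Gamma$.

For $m>k$, the rule has error at most $2m^2+2k^2\le4m^2$ on $T_m(1-2t)$. Lemma A.1(a) now gives

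$$
\Big|\varphi'(0)-\sum_j\ell_j\varphi(t_j)\Big|\le32\Gamma\sum_{m>k}m^22^{-m}=32\Gamma(k^2+4k+6)2^{-k}\le352\,\Gamma k^22^{-k}.
$$

Multiplying by $2/\Gamma$ completes the proof. ∎

### A.5 Proof of Theorem 2

Let $\tilde R=R\circ\Phi^{-1}$, with maximizer $z^*$, and let $\tilde g_l=g(x_l)/\Phi'(x_l)$. Since $\Phi'\ge1$, both bounds of Lemma 2 hold for $\tilde g_l$ as an estimator of $\nabla\tilde R(z_l)$, conditionally on the past.

The box $\mathcal Z$ has side at most $15$. Expanding $\|z_{l+1}-z^*\|_2^2$, using that projection is nonexpansive, and summing gives

$$
\sum_{l=1}^T\tilde g_l^\top(z^*-z_l)\le\frac{225d}{2\beta}+8\beta k^4dT=60k^2d\sqrt T .
$$

Taking expectations and using Theorem 1, we obtain

$$
\mathbb E[R^*-R(\hat x)]\le\frac{60k^2d}{\sqrt T}+15d\cdot704\,k^22^{-k}.
$$

Choose $k=O(\log(d/\varepsilon))$ so that the second term is at most $\varepsilon/2$. Then take $T=\lceil(120k^2d/\varepsilon)^2\rceil$. ∎

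### A.6 Proof of Theorem 3

We use Assouad's method. Let $n=d-1$, $s\in\{0,1\}^n$ and $\kappa\in(0,1/2]$. All buyers have $\gamma_d=0$. The population indexed by $s$ is as follows.

- With probability $1-\kappa$, a buyer has $w_0=w_d=1$.
- For each $j\in[n]$, with probability $\kappa/n$, a buyer has $w_j=\Gamma-1$, $\gamma_j=1$, $w_d=s_j/2$ and $w_0=1-s_j/2$.

The latter buys product $j$ with probability $q(x_j)=(\Gamma-1)/(e^{x_j}+\Gamma-1)$, whatever the value of $s_j$. Raising $x_d$ to $\Gamma$ never decreases revenue. At $x_d=\Gamma$, the revenue is a constant plus $\frac\kappa n\sum_jU_{s_j}(x_j)$, where $U_b(x)=(x-b\Gamma/2)q(x)$.

The derivative $U_0'$ has the sign of $1+(\Gamma-1)e^{-x}-x$. So $U_0$ has a unique maximizer, which lies in $(0,\Gamma)$. At that point, $U_1'=-\Gamma q'/2>0$. The gaps $L_b=\max_{[0,\Gamma]}U_b-U_b$ therefore satisfy $L_0+L_1\ge\nu$ on $[0,\Gamma]$, for some $\nu=\nu(\Gamma)>0$.

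Flipping one bit of $s$ changes only $P_0(x)$ and $P_d(x)$, each by at most $\kappa/(2n)$. Both probabilities are at least $1/4$. Hence the KL divergence per sample is at most $2\kappa^2/n^2$ at every price vector.

If $N\le n^2/(4\kappa^2)$, the chain rule and Pinsker's inequality bound the total variation distance between the two transcripts by $1/2$. The expectations of $L_0(\hat x_j)$ and $L_1(\hat x_j)$ under the respective populations then sum to at least $\nu/2$. Averaging over $s$ and summing over $j$ gives an expected optimality gap of at least $\kappa\nu/4$. Take $\kappa=5\varepsilon/\nu$ and $\varepsilon_0=\nu/10$. ∎

### A.7 Proof of Lemma 3

We first construct a function $r_0$ that satisfies (a) and (c) and has no maximizer with $a=a'$. We use $\psi$, $h$ and $a_0$ from Lemma A.3.

*Step 1: the case $\Gamma>2$.* Fix $X\in(2,\Gamma)$. For small $\eta$, we have $a_0<X$ and $h''(X)>0$. Apply Lemma A.2 to $h$ on $[a_0,\Gamma]$, in the variable $z=-a$. It gives $\lambda>0$ such that $h(a)+\lambda a$ has two maximizers on $[a_0,\Gamma]$. They are also maximizers on $[0,\Gamma]$, since the function increases below $a_0$. Put

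$$
r_0=\psi(a,a')+\lambda(a+a')/2 .
$$

The linear terms come from single-product types of sensitivity zero. By (6), placing the two maximizers at $a$ and $a'$ gives a larger value than any point with $a=a'$.

*Step 2: the case $9/5<\Gamma\le2$.* Fix $X\in(9/5,\Gamma)$. Let $\chi(a,b)$ be the revenue of the type with $(w_0,w_1,w_2)=(\eta,3e^X,1)$ and $(\gamma_1,\gamma_2)=(1,0)$.

For $\eta\le1$, this type has $p_1>1/2$ on $[0,\Gamma]^2$, because $3e^{-1/5}>2$. Hence $a-\chi\le a(1-p_1)<1$. By (1), $\chi$ is strictly increasing in both prices.

On $[a_0,\Gamma]^2$, use the increasing coordinates $z=(-h(a),-h(b))$. At $(X,X)$, second derivatives along lines in $z$ are given by (7) with $K_1=K_2=h''(X)/h'(X)$. As $\eta\to0$,

$$
K_i\to\frac{2-X}{X-1}<\frac14,\qquad(p_1,p_2)\to\Big(\frac34,\frac14\Big),\qquad c_1,c_2\to1 .
$$

For $v=(1,3)$, it follows that

$$
Q\to\frac34-3\cdot\frac{2-X}{X-1}>0 .
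$$

Fix $\eta$ small enough that $Q>0$ and $a_0<X$. By Lemma A.2, there are $\lambda_1,\lambda_2>0$ such that

$$
S(a,b)=\chi(a,b)+\lambda_1h(a)+\lambda_2h(b)
$$

has two distinct maximizers on $[a_0,\Gamma]^2$. They also maximize $S$ on $[0,\Gamma]^2$, because $S$ increases in any coordinate that is below $a_0$. Put

$$
r_0=\tfrac12\chi(a,b)+\tfrac12\chi(a',b')+\lambda_1\psi(a,a')+\lambda_2\psi(b,b').
$$

Placing the two maximizers at $(a,b)$ and $(a',b')$ gives $r_0>\max S$, by (6).

On the other hand, $\chi$ is affine in $b$, and $\psi$ is symmetric and, by (2), concave on $[0,\Gamma]^2$. So every point with $a=a'$ has $r_0\le S(a,(b+b')/2)\le\max S$.

*Step 3: uniqueness of the port prices.* Let $\phi$ be the revenue of a single-product type with sensitivity $1/\Gamma$. It is strictly concave on $[0,\Gamma]$ by (2). Consider

$$
r_\mu=r_0+\mu_1(a+a')+\mu_2\big(\phi(a)+\phi(a')\big).
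$$

For small $\mu$, still no maximizer has $a=a'$. The function $\mu\mapsto\max r_\mu$ is convex, so it is differentiable at some such $\mu$ with positive entries.

Every maximizer of $r_\mu$ supplies the subgradient $(a+a',\ \phi(a)+\phi(a'))$. Hence this pair is the same for all maximizers. By strict concavity of $\phi$, it determines $\{a,a'\}$.

Finally, (1) and $\mu_1>0$ give $\partial_ar_\mu>0$ whenever $a\le1$. So both port prices exceed $1$. Normalizing $r_\mu$ gives $r$. ∎

### A.8 Proof of Theorem 4

Let $r^*=\max r$. The *deviation* of a switch is the $\ell_\infty$ distance from $(a,a')$ to $\{(\underline a,\bar a),(\bar a,\underline a)\}$. By compactness, for each $\delta>0$ there is $\Delta(\delta)>0$ such that

$$
\text{deviation}\ge\delta\quad\Longrightarrow\quad r\le r^*-\Delta(\delta).\tag{10}
$$

We prove each part with its own constant and let $\varepsilon_0$ be the smallest.

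**Part (a).** Let $\delta=(\bar a-\underline a)/3$ and $0<\mu<\Delta(\delta)/\Gamma$. Maximize $r+\mu a$ subject to $\|(a,a')-(\underline a,\bar a)\|_\infty\le\delta$. By (10), this extra constraint is not tight at the maximizer, which is therefore a local maximizer on the box.

Its value is at most $r^*+\mu(\underline a+\delta)$, while the global maximum is at least $r^*+\mu\bar a$. The gap remains a positive constant after normalization.

**Part (b).** MAX-CUT is APX-hard on cubic graphs (Alimonti and Kann, 2000). Hence, for some $\varepsilon_1>0$, it is NP-hard to approximate the maximum cut of an $n$-vertex cubic graph within $\varepsilon_1n$.

Choose $\psi$ as in Lemma A.3 with $a_0\le\underline a$. Then $J:=2\psi(\underline a,\bar a)-h(\underline a)-h(\bar a)>0$. Give each vertex $i$ its own switch, with revenue $r_i$ and port prices $a_i,a_i'$. Define

$$
G=\sum_{i=1}^nr_i+\kappa\sum_{\text{edges }ij}\big(\psi(a_i,a_j)+\psi(a_i',a_j')\big).
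$$

When every switch is at a maximizer, the choices of expensive ports define a cut, and every cut arises this way. In that case,

$$
G=nr^*+\kappa\Big(\tfrac{3n}2\big(h(\underline a)+h(\bar a)\big)+J\cdot\text{cut size}\Big).\tag{11}
$$

Let $L$ be a Lipschitz constant of $\psi$ in each argument. Choose $\delta=J\varepsilon_1/(12L)$ and $\kappa=\Delta(\delta)/(6L\Gamma)$.

Starting from arbitrary prices, move the switches one at a time to maximizers with the nearest port prices. Each move changes the edge terms by at most $6\kappa L$ times the deviation. If the deviation is at least $\delta$, then $G$ does not decrease, by (10). Otherwise it decreases by at most $6\kappa L\delta$.

Thus $\max G$ exceeds the maximum of (11) by at most $\kappa J\varepsilon_1n/2$. The total weight of $G$ is $n(1+3\kappa)$. So approximating the optimal revenue within $\kappa J\varepsilon_1/(4+12\kappa)$ approximates the maximum cut within $\varepsilon_1n$.

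The construction uses finitely many real constants, independent of the graph. Replacing them by close enough rationals changes the normalized revenue uniformly by less than half this tolerance. This proves (b).

**Part (c).** Use $n=\lfloor d/4\rfloor$ switches, and fix an integer $1\le k\le n/4$. Set $\delta=(\bar a-\underline a)/3$ and $\kappa=\Delta(\delta)/(\Delta(\delta)+2\Gamma)$.

*Step 1: the populations.* For a $k$-set $I\subseteq[n]$ and $\sigma\in\{\pm1\}^I$, define a type that considers one port of each switch $j\in I$. It considers the first port if $\sigma_j=1$ and the second otherwise. It has $w_0=1$, weight $1/k$ on each of these ports, and sensitivity $1/(2\Gamma)$. Let $p^{I,\sigma}$ and $\rho_{I,\sigma}$ be its choice probabilities and revenue.

For $s\in\{\pm1\}^n$, write $s_I=\prod_{j\in I}s_j$, and define $\sigma_I$ likewise. Population $s$ draws a buyer as follows.

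- With probability $1-\kappa$, it draws from a uniformly chosen switch.
- With probability $\kappa$, it draws $I$ uniformly, and then draws $\sigma$ with probability $2^{-k}(1+s_I\sigma_I/2)$.

The reference population $0$ is the same, except that $\sigma$ is uniform. With $M=\binom nk$, the revenues satisfy $R_s=R_0+B_s$, where

$$
B_s(x)=\frac\kappa{2M}\sum_Is_I\,2^{-k}\sum_\sigma\sigma_I\,\rho_{I,\sigma}(x).
$$

*Step 2: the hidden gain.* Let $x^*$ maximize $R_0$. At most half its switches have deviation at least $\delta$. Otherwise, optimizing all switches would gain more than $(1-\kappa)\Delta(\delta)/2=\kappa\Gamma$ from the switch buyers and lose at most $\kappa\Gamma$ from the others. So at least half the switches have $|a_j-a_j'|\ge\delta$.

Swapping the two halves of any switch leaves $R_0$ unchanged. Applying such swaps to $x^*$ gives, for each $s$, a maximizer $x^s$ of $R_0$ with $s_j(a_j-a_j')\ge0$ for all $j$.

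On $\mathcal X$, type $(I,\sigma)$ buys each of its products with probability at least $e^{-1/2}/(2k)\ge1/(4k)$. The last factor in (3) is at least $\Gamma\ge1$. Hence its mixed derivative in all $k$ prices is at least $k!(8\Gamma k)^{-k}\ge(8e\Gamma)^{-k}$.

The sum $\sum_\sigma\sigma_I\rho_{I,\sigma}$ is a mixed difference. It equals $\prod_{j\in I}(a_j-a_j')$ times an average of that derivative. So every $I$ contributes a nonnegative amount to $B_s(x^s)$. Since $k\le n/4$, at least a fraction $4^{-k}$ of the sets $I$ contain only switches with $|a_j-a_j'|\ge\delta$. Therefore

$$
B_s(x^s)\ge\frac\kappa2\Big(\frac{\delta}{64e\Gamma}\Big)^k\ge A^{-k},\qquad A:=\frac{128e\Gamma}{\kappa\delta}.
$$

Since $x^s$ maximizes $R_0$, every $\hat x\in\mathcal X$ satisfies

$$
R_s^*-R_s(\hat x)\ge A^{-k}-B_s(\hat x).\tag{12}
$$

*Step 3: the information in one sample.* Fix any price vector and an outcome $i$. Let $e_I=2^{-k}\sum_\sigma\sigma_Ip_i^{I,\sigma}$ and $\bar e_I=2^{-k}\sum_\sigma p_i^{I,\sigma}$. Then $e_I^2\le\bar e_I$ and $P_i^0\ge\frac\kappa M\sum_I\bar e_I$.

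For uniform $s$, the characters $s_I$ are orthonormal. Thus

$$
\mathbb E_s\big[(P_i^s-P_i^0)^2\big]=\frac{\kappa^2}{4M^2}\sum_Ie_I^2\le\frac{P_i^0}{4M}.
$$

Also $P^0/2\le P^s\le3P^0/2$. Bounding KL divergence by $\chi^2$ divergence gives $\mathbb E_s[\mathrm{KL}(P^0\|P^s)]\le1/(2M)$.

*Step 4: adaptive methods.* Let $\mathbb P_s$ be the law of the transcript and output of a method that uses $N$ samples. Under $\mathbb P_0$, the prices offered do not depend on $s$. The chain rule therefore gives $\mathbb E_s[\mathrm{KL}(\mathbb P_0\|\mathbb P_s)]\le N/(2M)$. By Pinsker's and Jensen's inequalities,

$$
\mathbb E_s[\mathrm{TV}(\mathbb P_0,\mathbb P_s)]\le\tfrac12\sqrt{N/M}.
$$

Now $|B_s|\le\Gamma/2$ on $\mathcal X$, and $\mathbb E_s[B_s(x)]=0$ for each fixed $x$. Averaging (12) shows that a method with accuracy $\varepsilon$ must satisfy

$$
\varepsilon\ge A^{-k}-\tfrac\Gamma2\sqrt{N/M}.
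$$

Take $k=\lfloor\log(1/(2\varepsilon))/\log A\rfloor$, so that $A^{-k}\ge2\varepsilon$. Then

$$
N\ge\frac{M}{\Gamma^2A^{2k}}\ge\Big(\frac{n}{\Gamma^2A^2k}\Big)^k .
$$

For small enough $\varepsilon_0$, the hypotheses give $1\le k\le n/4$, $k=\Theta(\Lambda)$, and $n/(\Gamma^2A^2k)\ge\sqrt{d/\Lambda}$. This proves (c). ∎

### A.9 Proof of Theorem 5

*Step 1: approximation.* For $\gamma\in[0,1]$, write $e^{-\gamma x}=(1-y)^\gamma=1-\phi_\gamma(y)$. The power series $\phi_\gamma$ has no constant term, and its coefficients are nonnegative with sum at most $1$. Hence $|\phi_\gamma(y)|\le|y|$ on the complex unit disc.

Normalize each type so that $\sum_{i=0}^dw_i=1$. Its denominator is then $1-\sum_{i\ge1}w_i\phi_{\gamma_i}(y_i)$. So $P$, as a function of $y$, is holomorphic on the open unit polydisc, with $\|P(y)\|_1\le2/(1-\|y\|_\infty)$.

Let $P_{[j]}$ be its homogeneous part of degree $j$, and $P_{\le k}$ its Taylor polynomial of degree $k$. Cauchy's estimate for $t\mapsto P(ty)$ gives

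$$
\|P_{[j]}(y)\|_1\le\frac2{1-\varrho}\Big(\frac{\|y\|_\infty}{\varrho}\Big)^j\qquad(0<\varrho<1).
$$

With $\varrho=1-e^{-\Gamma}/2$, this shows that $\|P-P_{\le k}\|_1=O(e^{-\Omega(k)})$ at all feasible prices. With $\varrho=1/2$, it shows that $\|P-P_{\le2k}\|_1\le4(2\delta)^{2k}$ on $[0,\delta]^d$.

*Step 2: estimation.* By Cramer's rule and the choice of nodes, all Lagrange basis polynomials are bounded by $1$ on $[0,\delta]^d$. Each empirical estimate has expected $\ell_1$ error at most $\delta^{2k}$.

Let $V$ be the interpolant minus $P_{\le2k}$, and let $b=\sup_{[0,\delta]^d}\|V\|_1$. Then $\mathbb E[b]\le5n(2\delta)^{2k}$.

*Step 3: extrapolation.* Fix $y\in[0,1]^d$ and a sign vector $\sigma$. The polynomial $t\mapsto\sigma^\top V(t\delta y)$ has degree at most $2k$ and is bounded by $b$ on $[0,1]$. The unit disc lies in $E_6$. By Lemma A.1(b) and Cauchy's estimate, each coefficient of this polynomial is at most $36^kb$ in absolute value. Therefore

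$$
\|\hat P(y)-P_{\le k}(y)\|_1\le(k+1)36^k\delta^{-k}b\le(72/\delta)^kb .
$$

Since $n\le(e(1+d/(2k)))^{2k}\le(576\delta)^{-k}$, the right side has expectation at most $5n(288\delta)^k\le5\cdot2^{-k}$.

The optimality gap is at most $2\Gamma$ times the supremum of $\|\hat P-P\|_1$ over feasible prices. So $k=O(\Lambda)$ suffices. The number of samples is $n\lceil(d+1)\delta^{-4k}\rceil=(2+d/k)^{O(k)}$. Theorem 4(c) gives the matching lower bound. ∎

### A.10 Proof of Corollary 1

For $\Gamma\le2$, each type's revenue is concave by (2), or linear if its sensitivity is zero. Lemma 2 holds in this range, so the proof of Theorem 2 applies with $\Phi(x)=x$.

For $\Gamma>2$, every type used in Lemma 3 and in the proof of Theorem 4 has a single sensitivity. Theorem 5 applies to every subclass of populations. ∎
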